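# Nearly Optimal Temporal Parallelization of Linear/Gaussian Smoothers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper reduces both the span and the work of temporally parallel Kalman filters and smoothers. For $n$ time steps in dimension $d$, the parallel scan of Särkkä and García-Fernández has span $O(\log n\log^2 d)$ and uses dense matrix operations at every time step. We smooth time-invariant models with span $O(\log n+\log^2 d)$. On long records, the work exceeds the size of the output by a factor $O(d^\delta)$, for any fixed $\delta>0$. For time-varying models, we obtain span $O(\log d\log(nd))$ together with the optimal exponent of the work, for every rank of the time variation. The algorithms are exact and deterministic, and they only require the measurements to have a joint density.

## I. Introduction

Massively parallel processors are now ordinary equipment, and an algorithm written for them has two costs. Its span is the length of the longest chain of dependent operations, and its work is the total number of operations. The span limits the attainable speed, while the work determines how much hardware and energy are needed to attain it.

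State estimation is a natural target for such processors, because the records are long and the classical filters and smoothers traverse them one step at a time. Särkkä and García-Fernández [1] proved that the filtering and smoothing distributions for $n$ measurements are prefix sums of two associative operators. A parallel scan therefore finds them with $O(n)$ applications of the operators, arranged in $O(\log n)$ rounds. Neither order can be lowered while the operators are treated as indivisible. In the linear/Gaussian case, for which [1] gives explicit algorithms, every application of the filtering operator inverts a $d\times d$ matrix. The span is thus $O(\log n\log^2d)$ with the fastest known inversion, and the work exceeds that of the sequential smoother. The elements are also undefined for some models that the sequential filter handles.

The framework has since been extended to finite-state models [2], to square-root and nonlinear smoothers [3], and to particle methods [4]. A two-filter version appears in [5]. Gargir and Toledo [6] give a numerically stable smoother with work $\Theta(nd^3)$ and span $\Theta(d\log d\log n)$. Cheaper scans are available when the covariance is kept diagonal [7]. For band linear systems, which include the smoothing equations, Eberly obtained span $O(\log d\log(nd))$ with polynomial work [8], and a randomized processor-efficient method with polylogarithmic span [9]. Among sequential methods, Chandrasekhar recursions exploit time invariance for suitable initial covariances [10]. Accurate online least squares is known to need $d^{2-o(1)}$ time per step under the online matrix–vector conjecture [11].

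This article contributes the bounds in the last three rows of Table I, together with lower bounds showing that their work exponents are optimal. The span for time-invariant models is optimal up to a constant factor once $\log n\ge\log^2d$. We also prove that, when the model varies by low-rank terms, the parallel filter does polynomially *less* work than every exact recursive filter. No stability, observability, or invertibility of the model matrices is assumed.

**Table I.** Orders of span and work. Factors $d^\delta$ and additive polynomials in $d$ are omitted from the work. The matrix multiplication exponents $\omega$ and $\omega(\rho)$ are defined in Section II.

| Method | Span | Work for means | Work for covariances |
|---|---|---|---|
| Scan [1], with fast matrix routines | $\log n\log^2d$ | $nd^\omega$ | $nd^\omega$ |
| Odd–even smoother [6] | $d\log d\log n$ | $nd^3$ | $nd^3$ |
| Theorem 8, arbitrary time variation | $\log d\log(nd)$ | $nd^\omega$ | $nd^\omega$ |
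| Theorem 8, rank $r=d^\rho$ | $\log d\log(nd)$ | $nrd^{\omega-1}$ | $nd^{\omega(\rho)}$ |
| Theorem 6, time-invariant smoothing | $\log n+\log^2d$ | $nd$ | $nd^2$ |

Section II fixes the model and the complexity measures. Section III introduces the elements and the way they are combined. Section IV states the upper and lower bounds, Section V works through an example, and Section VI discusses the limitations. The proofs are in the appendices.

## II. Background

### A. Linear/Gaussian filtering and smoothing

For $k=1,\dots,n$, let

$$
x_k=F_kx_{k-1}+u_k+q_k,\qquad y_k=H_kx_k+v_k, \tag{1}
$$

where $x_0\sim\mathrm N(m_0,P_0)$, $q_k\sim\mathrm N(0,Q_k)$, and $v_k\sim\mathrm N(0,R_k)$ are independent. Known measurement offsets are subtracted from $y_k$. After padding the state if necessary, we have $x_k\in\mathbb R^d$ and $y_k\in\mathbb R^{n_y}$ with $d\ge\max(2,n_y)$. The model is *time-invariant* if $F_k,Q_k,H_k,R_k$ do not depend on $k$. The inputs $u_k$ and the prior remain arbitrary.

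The filtering distributions are $\mathrm N(m_k,P_k)$, and the smoothing distributions are $\mathrm N(m_k^s,P_k^s)$. We write $\tilde y_k$ for the innovation, $S_k$ for its covariance, and $K_k$ for the Kalman gain. Computing the *likelihood* $p(y_{1:k})$ means computing $\det\operatorname{Cov}(y_{1:k})$ and the quadratic form in its exponent.

**Definition 1.** The model is *regular* if $\operatorname{Cov}(y_{1:n})$ is nonsingular.

Regularity holds exactly when every $S_k$ is invertible, that is, when the sequential Kalman filter is defined. The algorithms of [1] additionally invert $H_kQ_kH_k^\top+R_k$ and the predicted state covariances.

### B. Parallel matrix algorithms

An algorithm is a real arithmetic circuit with constants and binary operations $+,-,\times,\div$. It may depend on the dimensions, and it must not divide by zero on any admissible input. Its work is the number of operations and its span is its depth. Implied constants may depend on the fixed parameters $\delta>0$ and $\rho\in[0,1]$.

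Let $\omega(\rho)$ be the exponent of multiplying a $d\times\lceil d^\rho\rceil$ matrix by a $\lceil d^\rho\rceil\times d$ matrix, and let $\omega=\omega(1)$. Operation counts and tensor rank give the same exponents [12]. We use two known facts. Their span bounds come from applying a fixed bilinear algorithm recursively.

- **(M1)** A product with dimensions $d,d,O(d^\rho)$, in any order, takes work $O(d^{\omega(\rho)+\delta})$ and span $O(\log d)$ [12].
- **(M2)** For every $\delta>0$ there is a constant $K$ such that an $s\times s$ matrix can be multiplied by an $s\times s^K$ matrix with work $O(s^{K+1+\delta})$ [13]. Hence one matrix can be applied to $N$ vectors with work $O((N+s^K)s^{1+\delta})$ and span $O(\log s)$.

Recent preprints give $\omega\le9/4$ [14] and $\omega(\rho)=2$ for $\rho\le1/2$ [15]. We use these values only for illustration.

The next lemma combines Csanky's method [16], the refinement of Preparata and Sarwate [17], and Montgomery's simultaneous inversion [18].

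**Lemma 2.** The determinant and adjugate of any $s\times s$ matrix can be computed with work $O(s^{\omega+1/2+\delta})$. Any $N$ nonsingular $s\times s$ matrices can be inverted with work $O((N+\sqrt s)s^{\omega+\delta})$. Both computations have span $O(\log^2s)$.

A proof is included in Appendix A.

## III. Elements and operators for regular models

The elements of [1] condition on the state at the left end of an interval, which can make the measurements degenerate. We give that state unit covariance instead, in the spirit of the artificial priors of [19]. The construction is a variant of the classical Hamiltonian and scattering descriptions of smoothing [20].

On an integer interval $(a,b]$, consider the linear equations

$$
\begin{aligned}
\mu_k&=\lambda_k+w_k+H_k^\top\nu_k, & \lambda_{k-1}&=F_k^\top\mu_k,\\
z_k&=F_kz_{k-1}+u_k+Q_k\mu_k,\quad & y_k&=H_kz_k+R_k\nu_k,
\end{aligned}\qquad a<k\le b. \tag{2}
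$$

The unknowns are $z,\lambda,\mu,\nu$. We call $(u_k,y_k)$ the *data*. The source terms $w_k$ are zero unless stated otherwise.

Put $\Phi_{k,j}=F_k\cdots F_{j+1}$, and let $\mathcal H$ stack the matrices $H_k\Phi_{k,a}$. If (1) is started from $x_a\sim\mathrm N(m,P)$, then $y_{a+1:b}$ has covariance

$$
\Gamma(P)=\mathcal HP\mathcal H^\top+\Gamma(0). \tag{3}
$$

**Lemma 3.** In a regular model, $\Gamma(P_a)$ and $\Gamma(I)$ are nonsingular on every interval. Whenever $\Gamma(P)$ is nonsingular, (2) has exactly one solution with $z_a=m+P\lambda_a$ and a prescribed $\lambda_b$. In the model started from $\mathrm N(m,P)$, this solution satisfies

$$
z_k=\mathbb E[x_k\mid y_{a+1:b}]+\operatorname{Cov}\Big(x_k,\ \lambda_b^\top x_b+\sum_jw_j^\top x_j\ \Big|\ y_{a+1:b}\Big). \tag{4}
$$

The solution on $(0,n]$ with $z_0=m_0+P_0\lambda_0$ and $\lambda_n=0$ will be called the *global solution*. It has $z_k=m_k^s$.

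Now write $\zeta_k=z_k-\lambda_k$. Lemma 3 with $P=I$ and $m=\zeta_a$ shows that $(\zeta_a,\lambda_b)$ determines the solution on $(a,b]$.

**Definition 4.** The *element* of $(a,b]$ is the pair $(E,e)$ such that the solutions of (2) satisfy

$$
\begin{pmatrix}\zeta_b\\ \lambda_a\end{pmatrix}
=\begin{pmatrix}E^{11}&E^{12}\\E^{21}&E^{22}\end{pmatrix}
\begin{pmatrix}\zeta_a\\ \lambda_b\end{pmatrix}
+\begin{pmatrix}e^1\\e^2\end{pmatrix}. \tag{5}
$$

The *matrix part* $E$ does not depend on the data, and the *offset* $e$ is linear in the data. An empty interval has element $(I,0)$.

**Theorem 5.** The following statements hold in a regular model.

1. Let $\Phi=\Phi_{b,a}$ and $\Gamma=\Gamma(I)$. For the model started with covariance $I$, let $\Pi=\operatorname{Cov}(x_b)$ and $\mathcal X=\operatorname{Cov}(x_b,y_{a+1:b})$. Then
$$
\begin{aligned}
E^{11}&=(E^{22})^\top=\Phi-\mathcal X\Gamma^{-1}\mathcal H,\\
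E^{12}&=\Pi-I-\mathcal X\Gamma^{-1}\mathcal X^\top,\qquad E^{21}=-\mathcal H^\top\Gamma^{-1}\mathcal H.
\end{aligned} \tag{6}
$$
2. Split $(a,b]$ into $\kappa$ consecutive intervals. Given $(\zeta_a,\lambda_b)$, their equations (5) form a nonsingular system of order $2\kappa d$, whose solution gives the element of $(a,b]$.
3. With $\Delta=P_a-I$, we have
$$
\det\Gamma(P_a)=\det\Gamma(I)\,\det(I-E^{21}\Delta)\ne0. \tag{7}
$$
Put $\lambda=(I-E^{21}\Delta)^{-1}(E^{21}m_a+e^2)$ and $\zeta=m_a+\Delta\lambda$. Then
$$
m_b=E^{11}\zeta+e^1,\qquad P_b=I+E^{12}+E^{11}\Delta(I-E^{21}\Delta)^{-1}E^{22}. \tag{8}
$$
If $b=n$, then $(\zeta,\lambda)$ is the value of $(\zeta_a,\lambda_a)$ in the global solution.

Lemma 3 and Theorem 5 are proved in Appendix B. For $\kappa=2$, the second statement defines an associative operator on adjacent elements. We will use it with large $\kappa$, so that one inversion replaces several levels of a binary scan.

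## IV. Parallel filters and smoothers

### A. Time-invariant models

**Theorem 6.** For every $\delta>0$ there is a constant $\gamma$ such that, for regular time-invariant models, the following can be computed with span $O(\log n+\log^2d)$:

1. all smoothing means $m_k^s$ and the likelihood $p(y_{1:n})$, with work $O(nd^{1+\delta}+d^\gamma)$;
2. all smoothing covariances $P_k^s$, with work $O(nd^{2+\delta}+d^\gamma)$.

The model matrices may be dense and singular, and $n_y$ may be as large as $d$.

The proof, in Appendix C, rests on two observations. First, the matrix part of any interval can be recovered from matrix powers, which removes all inversions from the scan. Second, the same linear map solves (2) on every block of a given length, so (M2) applies. Block processing of recursive filters is an old idea [1], [21]. Here it lets us avoid forming the filtering covariances inside the blocks.

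### B. Time-varying models

**Definition 7.** A model has *rank* $r$, where $n_y\le r\le d$, if it is supplied in the form

$$
F_k=\bar F_k+U_kV_k^\top,\qquad Q_k=\bar Q_k+U_k'V_k'^\top,
$$

with $d\times r$ factors. The *base* matrices $\bar F_k,\bar Q_k$ must either be independent of $k$, or all be block diagonal for a fixed partition into blocks of bounded size. The matrices $H_k$ and $R_k$ may vary freely.

Every model has rank $d$, with zero base. Fixed dense dynamics observed by moving or intermittent sensors give rank $n_y$.

**Theorem 8.** Fix $\delta>0$. For regular models of rank $r$, the following can be computed with span $O(\log d\log(nd))$:

1. all $m_k$, $m_k^s$, $K_k$, and $p(y_{1:k})$, with work
$$O\big(nrd^{\omega-1+\delta}+d^{\omega+1/2+\delta}\big);$$
2. if $r=O(d^\rho)$, all $P_k$ and $P_k^s$, with work $O(nd^{\omega(\rho)+\delta}+d^\gamma)$, where $\gamma$ depends only on $\delta$.

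For $r=d$, the first work bound also covers the covariances.

The algorithm, analyzed in Appendix D, works on blocks of about $d/r$ steps. It forms their matrix parts from (6) and combines them in a tree with about $d^\delta$ children per node. One triangular factorization per block then gives all the gains. The remaining quantities, including the smoothing covariances, are reduced to linear recurrences whose coefficients have the same structure as $F_k$.

**Corollary 9.** For regular time-invariant models, the filtering quantities of Theorem 8 can be computed with span $O(\log n+\log^2d)$. The work bounds are those of Theorem 8 with $r=n_y$, up to an additive polynomial in $d$.

### C. Lower bounds

The means in Theorem 6 consist of $nd$ distinct functions of the input, and the covariances of $nd(d+1)/2$. Each needs its own operation. Since $m_n^s$ depends on every $u_k$, the span is at least $\log_2n$. Thus both work exponents in Theorem 6 are optimal, and so is its span when $\log n\ge\log^2d$.

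For time-varying models we need one more notion. The *stage* of an input is its time index, with stage zero for constants, the prior, and a constant base. The stage of an operation is the larger stage of its operands. A filter is *causal* if it produces each $m_k$ at stage at most $k$. Recursive filters are causal. So is the scan of [1], whose $k$th output is assembled from the first $k$ elements.

**Theorem 10.** Let $d\ge16$, and consider algorithms valid for all regular models of rank $r$ with $n_y=r$ and constant base.

1. If $n\ge3d/r$, computing the likelihood $p(y_{1:n})$ requires work $\Omega(nrd^{\omega-1})$, even if only $H_k$ varies with time.
2. If $r\ge d^\rho$, computing all $P_k$, or all $P_k^s$, requires work $\Omega(nd^{\omega(\rho)})$.
3. Every causal algorithm for the filtering means has work at least $nd(d+1)/4$.

The proof is in Appendix E. The first two statements match the exponents of Theorem 8, whatever the true values of $\omega$ and $\omega(\rho)$ are. By the third, Theorem 8 beats every causal filter when $r$ is small. For $r=O(1)$ and $n\ge d^{3/2}$, the bound of [14] gives $O(d^{5/4+\delta})$ operations per step, against $\Omega(d^2)$.

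**Remark 11.** With $r=d$ and $H_k,Q_k,P_0,u_k$ all zero, we have $m_n=F_n\cdots F_1m_0$. For $n\ge d$, a smaller order of span in Theorem 8 would therefore improve the long-standing depth bound $O(\log n\log d)$ for iterated matrix multiplication. We do not prove that this is impossible.

## V. Illustrative example

Consider a tracking model in which noise enters only the velocity and the position is measured exactly:

$$
F=\begin{pmatrix}1&1\\0&1\end{pmatrix},\quad Q=\begin{pmatrix}0&0\\0&1\end{pmatrix},\quad H=\begin{pmatrix}1&0\end{pmatrix},\quad R=0,\quad P_0=I.
$$

Here $HQH^\top+R=0$, so $y_k$ has no density given $x_{k-1}$, and the elements of [1] do not exist for $k>1$. For a single step, however, $\mathcal H=(1\ \ 1)$, $\Gamma(I)=2$, and $\mathcal X=(2\ \ 1)^\top$. Equation (6) gives

$$
E^{11}=\frac12\begin{pmatrix}0&0\\-1&1\end{pmatrix},\quad
E^{12}=\begin{pmatrix}-1&0\\0&1/2\end{pmatrix},\quad
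E^{21}=-\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix}.
$$

From (8), $P_1=\operatorname{diag}(0,3/2)$. If $P_a=\operatorname{diag}(0,p)$ with $p>0$, then $\det(I-E^{21}\Delta)=p/2$ and $P_{a+1}=\operatorname{diag}(0,1)$. This is the expected answer: two exact positions reveal the preceding velocity, and only its latest increment remains uncertain.

## VI. Conclusion and Discussion

We have given exact parallel Kalman filters and smoothers that have smaller span than the associative scan and apply whenever the sequential filter does. For time-invariant smoothing, the coefficient of $\log n$ in the span is independent of the dimension, and the work is nearly linear in the output size. For time-varying models, the work exponents for the likelihood and the covariances are determined for every rank. Access to the whole record can make filtering polynomially cheaper than any recursion.

These are asymptotic results in exact arithmetic. Fast matrix multiplication has large constants, the exponent $\gamma$ grows as $\delta$ decreases, and Lemma 2 is not numerically stable. We therefore claim no practical speedup over [5], [6]. The results also concern only the linear/Gaussian case of [1].

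It remains open whether a numerically stable algorithm attains the same bounds. It is also open whether, in time-varying models, the smoothing means alone are cheaper than the likelihood.

## Appendix A

This appendix proves Lemma 2. Put $\bar\omega=\omega+\delta$ and $t=\lceil\sqrt{s+1}\rceil$. The powers $A^i$ and $A^{tj}$, for $0\le i,j<t$, require $O(t)$ products in $O(\log s)$ rounds. The traces $\operatorname{tr}(A^{i+tj})$ are the entries of one product with dimensions $t,s^2,t$. It costs $O(s^2t^{\bar\omega-1})=O(s^{\bar\omega+1/2})$.

Newton's identities give the characteristic polynomial through a triangular system with diagonal $1,\dots,s$. Recursive block inversion solves this system with work $O(s^{\bar\omega})$ and span $O(\log^2s)$, dividing only by integers. By the Cayley–Hamilton theorem, the adjugate is $\sum_j(\sum_i c_{i+tj}A^i)A^{tj}$ with known coefficients. This takes one product with dimensions $t,t,s^2$ and $t$ square products.

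For the second claim, divide the matrices into $\lceil N/t\rceil$ groups of at most $t$. Multiply each group in a balanced binary tree and invert the root. If $A=A'A''$, then $A'^{-1}=A''A^{-1}$ and $A''^{-1}=A^{-1}A'$. A downward pass therefore gives all the inverses. Each group costs $O(ts^{\bar\omega})$, and its tree has $O(\log s)$ levels. ∎

## Appendix B

This appendix proves the results of Section III.

### A. Proof of Lemma 3

The matrix $\Gamma(P_a)=\operatorname{Cov}(y_{a+1:b}\mid y_{1:a})$ is positive definite by regularity. By (3),

$$
\ker\Gamma(I)=\ker\mathcal H^\top\cap\ker\Gamma(0)\subseteq\ker\Gamma(P_a),
$$

so $\Gamma(I)$ is also nonsingular.

Write $Y_k$ for the random measurements, $Y$ for their stack, and $y$ for its observed value. For any choice of $\nu$, the first two equations of (2) determine $\mu,\lambda$ backward in time. The boundary condition and the third equation then determine $z$ forward in time. Put

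$$
Z_0=\lambda_b^\top x_b+\sum_kw_k^\top x_k,\qquad Z=Z_0+\nu^\top Y.
$$

Substituting (1) from right to left gives

$$
Z=\lambda_a^\top x_a+\sum_k\big(\mu_k^\top(u_k+q_k)+\nu_k^\top v_k\big). \tag{9}
$$

Hence $\mathbb Ex_k+\operatorname{Cov}(x_k,Z)$ has the same initial value and recursion as $z_k$, so the two are equal. It follows that $H_kz_k+R_k\nu_k=\mathbb EY_k+\operatorname{Cov}(Y_k,Z)$. The last equation of (2) therefore reads

$$
\Gamma(P)\nu=y-\mathbb EY-\operatorname{Cov}(Y,Z_0). \tag{10}
$$

It has a unique solution. Inserting that solution into $z_k=\mathbb Ex_k+\operatorname{Cov}(x_k,Z_0)+\operatorname{Cov}(x_k,Y)\nu$ and using the Gaussian conditioning formulas gives (4). ∎

### B. Proof of Theorem 5

For the first statement, take zero data, $P=I$, and $m=\zeta_a$. The preceding proof gives

$$
\Gamma\nu=-\mathcal H\zeta_a-\mathcal X^\top\lambda_b,\qquad
z_b=\Phi\zeta_a+\Pi\lambda_b+\mathcal X\nu,\qquad
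\lambda_a=\Phi^\top\lambda_b+\mathcal H^\top\nu.
$$

Eliminating $\nu$ yields (6).

For the second, a solution of the $\kappa$ equations (5) extends, on each piece, to a solution of (2). The extensions agree at the junctions, so they form a solution on $(a,b]$. Conversely, a solution on $(a,b]$ satisfies the $\kappa$ equations. By Lemma 3, this square system has exactly one solution.

For the third, (3) gives $\Gamma(P_a)=\Gamma(I)+\mathcal H\Delta\mathcal H^\top$. Equation (7) follows from (6) and the identity $\det(I+AB)=\det(I+BA)$. Now impose $\zeta_a=m_a+\Delta\lambda_a$ in (5). By (4), $\zeta_b=m_b+(P_b-I)\lambda_b$ for every $\lambda_b$. Solving (5) and comparing the constant and linear terms gives (8).

Finally, (4) on $(0,a]$ shows that the global solution satisfies $\zeta_a=m_a+\Delta\lambda_a$. Together with (5) on $(a,n]$ and $\lambda_n=0$, this proves the last claim. ∎

## Appendix C

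This appendix proves Theorem 6. Divide the record into $n'=\lceil n/L\rceil$ blocks of length $L=d^{\gamma_1}$, with a possibly shorter last block. The integer $\gamma_1\ge3$ is chosen below. If $n\le L$, direct Gaussian conditioning and Lemma 2 give all outputs with polynomial work in $d$ and span $O(\log^2d)$. We thus assume $n>L\ge2d+1$.

Call a computation *small* if it has span $O(\log^2d)$ and work $d^{O(1)}$, with an exponent independent of $\gamma_1$.

### A. Matrix parts

The matrix part of an interval depends only on its length $\ell$, and we denote it by $E_\ell$. We claim that, after a precomputation with work $O(n+d^{O(1)})$ and span $O(\log n+\log^2d)$, any $E_\ell$ with $\ell\le n$ is available through a small computation.

With zero data and $s_k=(\zeta_k,\lambda_k)$, equation (5) for one step is $\mathcal Ms_k=\mathcal Ns_{k-1}$, where

$$
\mathcal M=\begin{pmatrix}I&-E_1^{12}\\0&E_1^{22}\end{pmatrix},\qquad
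\mathcal N=\begin{pmatrix}E_1^{11}&0\\-E_1^{21}&I\end{pmatrix}.
$$

The polynomial $\chi(\theta)=\det(\theta\mathcal M-\mathcal N)$ is not identically zero. Otherwise, Cramer's rule would give a nonzero polynomial vector $\sum_{i=0}^p f_i\theta^i$ in the kernel, with $p<2d$. Setting $f_{-1}=f_{p+1}=0$, we would have $\mathcal Mf_{i-1}=\mathcal Nf_i$ for $0\le i\le p+1$. Then $s_k=f_{p+1-k}$ would be a nonzero solution on $(0,p+2]$ that vanishes at both ends. Since $p+2\le n$, this contradicts Theorem 5.

We next make the pencil commutative, as in [22]. For each $\theta\in\{0,\dots,2d\}$, put

$$
Z_\theta=\operatorname{adj}(\theta\mathcal M-\mathcal N)\mathcal M,\qquad
Z_\theta'=\operatorname{adj}(\theta\mathcal M-\mathcal N)\mathcal N=\theta Z_\theta-\chi(\theta)I.
$$

These matrices commute, and $Z_\theta s_k=Z_\theta's_{k-1}$. Therefore $Z_\theta^\ell s_\ell=(Z_\theta')^\ell s_0$. Rearranging the columns writes this relation as

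$$
\mathcal A_\theta\begin{pmatrix}\zeta_\ell\\ \lambda_0\end{pmatrix}
=\mathcal B_\theta\begin{pmatrix}\zeta_0\\ \lambda_\ell\end{pmatrix}. \tag{11}
$$

Thus $\mathcal A_\theta E_\ell=\mathcal B_\theta$ for every $\theta$.

At least one of the chosen values has $\chi(\theta)\ne0$. For that value, the polynomials $x^\ell$ and $(\theta x-\chi(\theta))^\ell$ are coprime, so the matrix $(Z_\theta^\ell,\ -(Z_\theta')^\ell)$ has rank $2d$. The solution space of (11) then has dimension $2d$. It contains the graph of $E_\ell$ and hence equals it, so $\mathcal A_\theta$ is nonsingular. Without having to identify this value of $\theta$, we obtain

$$
E_\ell=\Big(\sum_\theta\mathcal A_\theta^\top\mathcal A_\theta\Big)^{-1}\sum_\theta\mathcal A_\theta^\top\mathcal B_\theta. \tag{12}
$$

It remains to supply the powers. We use the standard inversion of power series by interpolation [23]. For a matrix $Z$ of order $2d$, let $g(x)=1-\det(I-xZ)$. Since $g(0)=0$, the power $Z^j$, for $j\le\beta$, is the coefficient of $x^j$ in

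$$
\operatorname{adj}(I-xZ)\sum_{i=0}^\beta g(x)^i.
$$

This polynomial has degree below $2d(\beta+1)$. Evaluate it at that many fixed points using Lemma 2, and interpolate with constant coefficients. The span is $O(\log\beta+\log^2d)$, and the work is $O((\beta d)^{\gamma_2})$ for an absolute integer $\gamma_2$.

Take $\beta=\lceil n^{1/(2\gamma_2)}\rceil+1$. Repeating the procedure $2\gamma_2$ times tabulates $Z^{j\beta^i}$ for $j\le\beta$ and $i<2\gamma_2$. For all the matrices $Z_\theta,Z_\theta'$ together, the work is $\sqrt n\,d^{O(1)}=O(n+d^{O(1)})$. Every required power is a product of $O(1)$ table entries, so (12) proves the claim.

### B. Offsets

Suppose that the data in $(a,b]$ vanish outside $(a',b']$. Apply Theorem 5 to the pieces $(a,a']$, $(a',b']$, and $(b',b]$. The offset of $(a,b]$ is then $Te_{(a',b']}$, where $T$ is obtained from three matrix parts by a small computation. By linearity, any partition of an interval $J$ into intervals $J_i$ gives

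$$
e_J=\sum_iT_ie_{J_i}. \tag{13}
$$

The matrices $T_i$ do not depend on the data. All those needed below are computed simultaneously in advance. A sum (13) with $\kappa$ terms then has span $O(\log(\kappa d))$.

Assume that the block offsets are known. Build a tree whose level-$i$ nodes contain $N_i$ blocks, except possibly the last node, with

$$
N_0=1,\qquad\kappa_i=\lceil d\sqrt{N_i}\rceil,\qquad N_{i+1}=\kappa_iN_i.
$$

Stop as soon as $N_i\ge n'$. On the way up, use (13) at each node to find the offset of its first $j$ children, for every $j$. On the way down, combine these with the offset of the part of the record preceding the node, using (13) with two terms. This gives the offset of every prefix that ends at a block boundary. Suffixes are treated symmetrically.

The total number of terms is $O(\sum_in'\kappa_i/N_i)=O(n'd)$. Since $\kappa_i\ge d$, the span of the two sweeps is $O(\sum_i\log\kappa_i)=O(\log(n'd))$.

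At every block boundary $a$, Theorem 5 now gives $m_a$, $P_a$, and the global values $\zeta_a,\lambda_a$ by a small computation. Altogether we use $O(n'd)$ small computations, including the $O(1)$ per block that appear below. Choose $\gamma_1$ so large that they cost $O(n'L)=O(n)$.

### C. Means and likelihood

On a block, (2) together with $z_a=\zeta_a+\lambda_a$ is a nonsingular square system of order $O(Ld)$. Its matrix is the same for all full blocks. One inversion gives the linear map from the data and $(\zeta_a,\lambda_b)$ to the solution. The last block is treated separately, with polynomial work in $d$.

Apply this map to all blocks twice. The first application uses $(\zeta_a,\lambda_b)=0$ and yields the block offsets needed above. The second uses the global boundary values and yields the global solution, including $z_k=m_k^s$. By (M2) with $\delta/(\gamma_1+1)$ in place of $\delta$, the work is $O(nd^{1+\delta}+d^\gamma)$.

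The determinant of $\operatorname{Cov}(y_{1:n})$ is the product of (7) over the blocks. The factor $\det\Gamma(I)$ is computed once for each of the at most two block lengths. By (9) and (10), the quadratic form in the likelihood is

$$
\nu^\top(y-\mathbb EY)=\sum_k(\nu_k^\top y_k-\mu_k^\top u_k)-\lambda_0^\top m_0.
$$

This proves the first statement of Theorem 6.

### D. Covariances

Set the data and $m_0$ to zero, and introduce a single source $w_k=w$ at $k=a+j$ in the block $(a,b]$. By (4), the solution on $(0,n]$ with the global boundary conditions has $z_k=P_k^sw$. Write $\sigma=(\zeta_a,\lambda_b)$. Inverting the block system gives matrices $\Lambda_j,G_j,G_j'$, common to all full blocks, with

$$
z_k=\Lambda_jw+G_j\sigma,\qquad
\begin{pmatrix}\zeta_b\\ \lambda_a\end{pmatrix}=E_L\sigma+G_j'w.
$$

The rest of the record imposes $\zeta_a=(P_a-I)\lambda_a$ and $\lambda_b=E_{n-b}^{21}\zeta_b$. Hence

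$$
\sigma=\mathcal D_a(E_L\sigma+G_j'w),\qquad
\mathcal D_a=\begin{pmatrix}0&P_a-I\\E_{n-b}^{21}&0\end{pmatrix}.
$$

The matrix $I-\mathcal D_aE_L$ is nonsingular. Indeed, a nonzero kernel vector would extend to a nonzero solution of the homogeneous global problem, contrary to Lemma 3. Therefore

$$
P_{a+j}^s=\Lambda_j+G_j\Xi_aG_j',\qquad\Xi_a=(I-\mathcal D_aE_L)^{-1}\mathcal D_a.
$$

Each $\Xi_a$ takes a small computation. For fixed $j$, the outer matrices are shared by all full blocks, so (M2) evaluates these products with work $O((n'd+d^K)d^{1+\delta})$. Summing over the $L$ positions gives $O(nd^{2+\delta}+d^\gamma)$. The last block again uses its own matrices. The additional span is $O(\log^2d)$. ∎

## Appendix D

This appendix proves Theorem 8 and Corollary 9. The notation $\tilde O$ hides a factor $d^{O(\delta)}$ with an absolute constant in the exponent, and $\delta$ is rescaled at the end.

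Let $\kappa=\lceil d^\delta\rceil$, and let $L$ now be the largest power of two with $Lr\le d$. Extend the record to the smallest power of two that is at least $\max(n,L)$. The added steps repeat $F_n,Q_n$ and have $H_k=0$, $R_k=I$. This preserves regularity, the required outputs, and the claimed bounds.

A *dyadic interval* has the form $(i\ell,(i+1)\ell]$, where $\ell$ is a power of two. A *block* is a dyadic interval of length $L$. We use the work budgets

$$
W_1=\tilde O(nrd^{\omega-1}),\qquad W_2=\tilde O(nd^{\omega(\rho)}+d^\gamma).
$$

The budget $W_1$ pays for $\tilde O(1)$ dense products per block. It is contained in $W_2$, because splitting a square product into rectangular ones gives $\omega\le1-\rho+\omega(\rho)$.

### A. Structured recurrences

Consider a family of matrices indexed by the dyadic intervals $J$ of one length $\ell\le L$. Call it *structured* if it is stored as $M_J=\bar M_J+U_JV_J^\top$, with factors of width $\tilde O(\ell r)$. The bases must be common to the family, or block diagonal, according to the case of Definition 7. For identity-plus-low-rank factors, storing products in this way is the WY technique [24], [25].

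Each of the following operations, performed once for every interval of length $\ell$, has span $O(\log d)$.

1. A product with dimensions $d,\tilde O(\ell r),\tilde O(\ell r)$, in any order, is split into square products. The total work is $(n/\ell)\,\tilde O(d(\ell r)^{\omega-1})$, which is within $W_1$.
2. A structured matrix, or its transpose, is applied to $\tilde O(\ell r)$ columns within $W_1$. Operation 1 handles the factors. A common base acts on all $\tilde O(nr)$ columns through $\tilde O(nr/d)$ square products. A block diagonal base costs $O(d)$ per column.
3. Sums and products of two structured families are structured and are found within $W_1$. The widths add, since
$$MM'=\bar M\bar M'+(MU')V'^\top+U(\bar M'^\top V)^\top.$$
4. A structured matrix is multiplied by a dense $d\times d$ matrix, on either side, within $W_2$. The factors split into $\tilde O(\ell)$ pieces of width $r$, to which (M1) applies. A common base acts on at most $nd$ vectors, to which (M2) applies. A block diagonal base is applied directly.

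Let $A_k,C_k$ be structured single-step families of width $O(r)$. For $J=(a,b]$, define

$$
\Psi_J=A_b\cdots A_{a+1},\qquad C_J=\sum_{k\in J}\Psi_{(k,b]}C_k\Psi_{(k,b]}^\top.
$$

If $J$ has left and right halves $J'=(a,c]$ and $J''=(c,b]$, then

$$
\Psi_J=\Psi_{J''}\Psi_{J'},\qquad C_J=\Psi_{J''}C_{J'}\Psi_{J''}^\top+C_{J''}. \tag{14}
$$

At length $\ell\le L$, the widths are $O(\ell r)$ and $O(\ell r\log(2\ell))$, respectively, so these families are structured. From length $L$ upward there are only $O(n/L)$ dyadic intervals, and we use dense matrices. Thus (14) is evaluated on all dyadic intervals within $W_1$.

We can now solve the recurrences

$$
g_k=A_kg_{k-1}+h_k,\qquad X_k=A_kX_{k-1}A_k^\top+Z_k, \tag{15}
$$

where the vectors $h_k$ and the dense matrices $Z_k$ are given. An up-sweep forms $h_J=\Psi_{J''}h_{J'}+h_{J''}$. The root gives $g_n$, and a down-sweep forms $g_c=\Psi_{J'}g_a+h_{J'}$. The matrix recurrence uses the same sweeps with two-sided products.

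The work is within $W_1$ for vectors and within $W_2$ for matrices. The span is $O(\log d\log(nd))$. The same statements hold with time reversed.

### B. Covariances inside a block

Start each block $(a,b]$ from a given covariance $P$, which may depend on the block. Put $\Pi_k=\operatorname{Cov}(x_k)$ and $B_k=\Pi_kH_k^\top$. For $a<j\le k\le b$,

$$
\operatorname{Cov}(x_k,y_j)=\Phi_{k,j}B_j,\qquad
\Gamma(P)_{kj}=H_k\Phi_{k,j}B_j+\mathbf 1_{j=k}R_k. \tag{16}
$$

We claim that $\Phi_{b,a}$, $\Pi_b$, $\mathcal H$, $\operatorname{Cov}(x_b,y_{a+1:b})$, and $\Gamma(P)$ can be computed for all blocks within $W_1$ and span $O(\log^2d)$. Given matrices $T_{kj}$ of order $n_y$, the same bounds hold for all the sums

$$
\sum_{j=a+1}^k\Phi_{k,j}B_jT_{kj}^\top. \tag{17}
$$

First apply (14) to $F_k,Q_k$ up to length $L$, and denote the results by $\Phi_J,Q_J$. This gives $\Phi_{b,a}$ and $\Pi_b=\Phi_{b,a}P\Phi_{b,a}^\top+Q_{(a,b]}$.

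*Transport.* Fix a power of two $\ell\le L$, and let $(a_k,b_k]$ be the dyadic interval of that length containing $k$. The interval $(a_k,k]$ is a union of dyadic intervals of strictly decreasing lengths. Likewise, $(k,b_k]$ is a union of dyadic intervals of strictly increasing lengths. In either case, a piece of length $\ell'$ occurs for at most $\ell'$ indices $k$.

Processing one length per round with operation 2, we can therefore apply $\Phi_{k,a_k}$, $\Phi_{b_k,k}$, or their transposes to $r$ columns for every $k$. This takes $O(\log d)$ rounds, and all values of $\ell$ can be handled simultaneously. In particular, we obtain $\mathcal H$.

*The matrices $B_k$.* Write $(a,k]=J_1\cup\dots\cup J_s$ as above, with right endpoints $c_1<\dots<c_s=k$, and put $c_0=a$. Backward transport produces $t_i=\Phi_{k,c_i}^\top H_k^\top$ as its intermediate values. Set

$$
f_0=Pt_0,\qquad f_i=\Phi_{J_i}f_{i-1}+Q_{J_i}t_i.
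$$

Since $t_{i-1}=\Phi_{J_i}^\top t_i$, induction gives $f_i=\Pi_{c_i}t_i$, and so $f_s=B_k$. The initialization takes one dense product per block, and the remaining steps cost the same as transport. A further transport gives the columns $\Phi_{b,j}B_j$ of $\operatorname{Cov}(x_b,y_{a+1:b})$.

*Pairs of times.* For $j<k$, there is a unique dyadic interval with $j$ in its left half and $k$ in its right half. If its midpoint is $c$, then $\Phi_{k,j}=\Phi_{k,c}\Phi_{c,j}$. Transport gives all the matrices $H_k\Phi_{k,c}$ and $\Phi_{c,j}B_j$. Operation 1 then gives the entries of $\Gamma(P)$ that belong to this interval.

For (17), operation 1 forms $\sum_j(\Phi_{c,j}B_j)T_{kj}^\top$ over the left half, for all $k$ in the right half. Transport the results by $\Phi_{k,c}$ and add over the levels. The terms with $j=k$ in (16) and (17) are instances of operation 1 with $\ell=1$. This proves the claim.

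### C. Scan over the blocks

Apply the claim with $P=I$. Equation (6) and Lemma 2 give the matrix parts of all blocks.

Arrange the blocks in a $\kappa$-ary tree. On the way up, compute at each node the matrix part of its first $j$ children, for every $j\le\kappa$. By Theorem 5, this takes at most $\kappa$ simultaneous inversions of order at most $2\kappa d$. On the way down, (8) carries the filtering covariance from the left end of each node to the left ends of its children.

There are $O(1+\log n/\log d)$ levels, each of span $O(\log^2d)$. The total span is $O(\log d\log(nd))$.

We pad the matrices on each level to a common order and invert them as one batch. The term $\sqrt s$ in Lemma 2 dominates only on levels with fewer than $\sqrt{2\kappa d}$ nodes, and there are $O(1)$ such levels. The work is therefore $W_1+\tilde O(d^{\omega+1/2})$.

### D. Gains

Apply the claim again with $P=P_a$, and put $\Gamma=\Gamma(P_a)$. We need a unit lower triangular matrix $T$ such that $T\Gamma T^\top=D$ is diagonal.

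Pad $\Gamma$ with an identity block to order $\kappa^h$, where $h=\lceil\log_\kappa d\rceil=O(1)$. Partition it into $\kappa\times\kappa$ blocks. Congruence by the matrix whose $i$th block row is

$$
\big(-\Gamma_{i,<i}\Gamma_{<i,<i}^{-1},\ I,\ 0\big)
$$

makes it block diagonal, with positive definite blocks. Repeat inside these blocks. After $h$ stages the matrix is diagonal, and $T$ is the product of the transformations.

At each stage and for each $i$, the required submatrices can be inverted together as one block diagonal matrix. A stage thus uses $O(\kappa)$ inversions and products of order at most $\kappa d$ per time block. Batching over the time blocks gives work $W_1+\tilde O(d^{\omega+1/2})$ and span $O(\log^2d)$.

Let $\varepsilon=T(y_{a+1:b}-\mathbb E[y_{a+1:b}\mid y_{1:a}])$, and partition $\varepsilon,T,D$ by time step. The vector $\varepsilon_k$ is centered and uncorrelated with all earlier measurements. It differs from $T_{kk}y_k$ by an affine function of them. Hence $\varepsilon_k=T_{kk}\tilde y_k$, and

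$$
S_k^{-1}=T_{kk}^\top D_k^{-1}T_{kk},\qquad\det S_k=\det D_k,\qquad
K_k=\operatorname{Cov}(x_k,\varepsilon_k)D_k^{-1}T_{kk}.
$$

By (16), $\operatorname{Cov}(x_k,\varepsilon_k)$ is the sum (17). All the gains are therefore obtained within $W_1$.

### E. Means and likelihoods

The family $A_k=(I-K_kH_k)F_k$ is structured with width $O(r)$. From now on, $\Psi$ refers to this family. The filtering recursion

$$
m_k=A_km_{k-1}+(I-K_kH_k)u_k+K_ky_k
$$

is an instance of (15), and it gives the innovations. The likelihoods follow from prefix products of $\det S_k$ and prefix sums of $\tilde y_k^\top S_k^{-1}\tilde y_k$.

For smoothing we use the Bryson–Frazier and disturbance forms [20], [26], which invert only $S_k$. The error $\tilde x_k=x_k-m_k$ satisfies

$$
\tilde x_k=A_k\tilde x_{k-1}+(I-K_kH_k)q_k-K_kv_k,\qquad
\tilde y_k=H_kF_k\tilde x_{k-1}+H_kq_k+v_k.
$$

Thus $\operatorname{Cov}(q_k,\tilde y_k)=Q_kH_k^\top$, and for $j>k$,

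$$
\begin{aligned}
\operatorname{Cov}(x_k,\tilde y_j)&=P_k\Psi_{(k,j-1]}^\top F_j^\top H_j^\top,\\
\operatorname{Cov}(q_k,\tilde y_j)&=Q_k(I-K_kH_k)^\top\Psi_{(k,j-1]}^\top F_j^\top H_j^\top.
\end{aligned} \tag{18}
$$

Projecting $x_0$ and $q_k$ onto the independent innovations gives

$$
\begin{aligned}
\eta_{k-1}&=A_k^\top\eta_k+F_k^\top H_k^\top S_k^{-1}\tilde y_k,\\
m_k^s&=F_km_{k-1}^s+u_k+Q_k\big(H_k^\top S_k^{-1}\tilde y_k+(I-K_kH_k)^\top\eta_k\big),
\end{aligned}
$$

with $\eta_n=0$ and $m_0^s=m_0+P_0\eta_0$. Both are instances of (15). This proves the first statement of Theorem 8.

### F. Filtering and smoothing covariances

The families

$$
C_k=(I-K_kH_k)Q_k(I-K_kH_k)^\top+K_kR_kK_k^\top,\qquad
\Omega_k=F_k^\top H_k^\top S_k^{-1}H_kF_k
$$

are structured with width $O(r)$. Using (15), we solve

$$
P_k=A_kP_{k-1}A_k^\top+C_k,\qquad N_{k-1}=A_k^\top N_kA_k+\Omega_k,\qquad N_n=0,
$$

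within $W_2$. By (18), $P_k^s=P_k-\Theta_k$, where $\Theta_k=P_kN_kP_k$. Forming this product directly would need dense multiplications at every step, so we derive a recurrence for it.

For each dyadic interval $J=(a,b]$, put $M_J=P_a\Psi_J^\top N_b$. Equation (14) and its time reversal provide $C_J$ and $\Omega_J$ with

$$
P_b=\Psi_JP_a\Psi_J^\top+C_J,\qquad N_a=\Psi_J^\top N_b\Psi_J+\Omega_J.
$$

Substituting these identities at the midpoint of $J$ gives

$$
M_{J'}=M_J\Psi_{J''}+P_a\Psi_{J'}^\top\Omega_{J''},\qquad
M_{J''}=\Psi_{J'}M_J+C_{J'}\Psi_{J''}^\top N_b.
$$

Below the block level, every product here is an instance of operation 4. A down-sweep from $M_{(0,n]}=0$ therefore finds all $M_k=P_{k-1}A_k^\top N_k$ within $W_2$.

Expanding $P_kN_kP_k$ and using $A_k^\top N_kA_k=N_{k-1}-\Omega_k$, we get

$$
\begin{aligned}
\Theta_k={}&A_k\Theta_{k-1}A_k^\top-A_kP_{k-1}\Omega_kP_{k-1}A_k^\top\\
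&+A_kM_kC_k+C_kM_k^\top A_k^\top+C_kN_kC_k.
\end{aligned}
$$

The matrix $P_{k-1}\Omega_kP_{k-1}$ is formed from $P_{k-1}F_k^\top H_k^\top$ by rectangular products. The other products in the forcing term use operation 4. This is thus another instance of (15), started from $\Theta_0=P_0N_0P_0$, and the second statement follows.

If $r=d$, then $L=1$ and all products may be dense. In that case $W_1$ also covers the covariances. ∎

### G. Proof of Corollary 9

Run the algorithm of Appendix C with blocks of length $d^{\gamma_1}$, taking $\gamma_1$ at least as large as the additive exponents in Theorem 8. It gives $(m_a,P_a)$ at every block boundary. Each block, started from this distribution, is a regular model of rank $n_y$.

Apply Theorem 8 to all blocks in parallel. The span is $O(\log d\log d^{\gamma_1+1})=O(\log^2d)$, and the additive work terms sum to $O(n+d^{\gamma_1})$. Scalar prefix sums and products combine the likelihoods of the blocks. ∎

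## Appendix E

This appendix proves Theorem 10.

### A. Independent matrix products

We first recall two classical arguments. Suppose that a circuit of size $W$ is defined at the origin, and that the quadratic Taylor terms of its outputs include $t$ matrix products on disjoint variables. Let each product have dimensions $q,s,q$, where $q\ge2$ and $s\ge q^\rho$. Then

$$
W=\Omega(tq^{\omega(\rho)}). \tag{19}
$$

To see this, expand every gate to second order, following Strassen [27]. Each multiplication or division introduces at most one new product of two linear forms. The direct sum of $t$ copies of the product tensor $\mathcal T$ therefore has rank $\mathcal R\le2W$.

Now follow Schönhage [28], and put $g=\lceil\mathcal R/t\rceil$. Applying the rank decomposition blockwise reduces $t$ copies of $\mathcal T^{\otimes(j+1)}$ to $g$ groups of $t$ copies of $\mathcal T^{\otimes j}$. Hence $\mathcal T^{\otimes j}$ has rank at most $tg^j$ for every $j$. This implies $q^{\omega(\rho)}\le g$, so $\mathcal R\ge t(q^{\omega(\rho)}-1)$, which proves (19).

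### B. The likelihood

Put

$$
r'=\min(r,\lfloor d/2\rfloor),\qquad\tau=\lfloor d/(2r')\rfloor,\qquad p=\tau r',\qquad t=\lfloor n/\tau\rfloor-1.
$$

Then $r'\ge r/3$, $d/4<p\le d/2$, and $n\ge2\tau$. It follows that $t\ge n/(3\tau)=\Omega(nr/d)$.

Take $P_0=0$ and $R_k=I$. Choose a constant shift matrix $F$ and $Q=\operatorname{diag}(I_{r'},0)$, so that the state stores the last $2\tau$ of a sequence of independent standard Gaussian vectors $\xi_k\in\mathbb R^{r'}$.

For $i=1,\dots,t$, the vector $(\xi_{(i-1)\tau+1},\dots,\xi_{i\tau})\in\mathbb R^p$ is stored throughout the times $(i\tau,(i+1)\tau]$. Use $r'$ measurement rows at each of those times to observe it through an arbitrary $p\times p$ matrix $B_i$. Set all other rows to zero. The model is regular for every choice of the $B_i$, and

$$
f=\det\operatorname{Cov}(y_{1:n})=\prod_{i=1}^t\det(I+B_iB_i^\top).
$$

Suppose that $f$ is computed with work $W$. By the Baur–Strassen theorem [29], all its first partial derivatives can be computed with work $O(W)$, using the same denominators. Since $f$ depends on $tp^2$ variables, we have $tp^2\le W+1$. Thus work $O(W)$ also gives all the matrices

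$$
\frac{\nabla_{B_i}f}{2f}=(I+B_iB_i^\top)^{-1}B_i. \tag{20}
$$

Substitute

$$
B_i=\begin{pmatrix}I&X_i\\Y_i&0\end{pmatrix},
$$

with blocks of order $q=\lfloor p/2\rfloor$, adding a zero row and column if $p$ is odd. The $(2,1)$ block of $(I+B_iB_i^\top)^{-1}$ is $-Y_i/2$ to first order. The $(2,2)$ block of (20) therefore has quadratic part $-Y_iX_i/2$. Equation (19) gives $W=\Omega(tq^\omega)=\Omega(nrd^{\omega-1})$.

### C. The covariances

Take $F_k=0$, $H_k=0$, $R_k=I$, and $Q_k=U_kU_k^\top$. Let $U_k$ stack two matrices $X_k$ and $Y_k^\top$ of size $\lfloor d/2\rfloor\times r$, with an extra zero row if $d$ is odd. Then $P_k=P_k^s=Q_k$ contains $X_kY_k$ as a block. Equation (19) with $t=n$ proves the second statement.

### D. Causal filters

We use a dimension count of the kind employed for dynamic algebraic problems in [30]. Fix $k$, and let $s_k$ be the number of operations of stage $k$.

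Set $m_0=0$, and take $F_j=I$, $Q_j=0$, $R_j=I$, $u_j=0$ for all $j$. Let $H_j$ and $y_j$ vanish for $j\ne k$. Let the only nonzero row of $H_k$ be its first row $h^\top$, and let $y_k$ be the first unit vector. Then

$$
m_k=\frac{P_0h}{1+h^\top P_0h}.
$$

The operations of stage $k$ read at most $2s_k$ values from earlier stages. These values are continuous functions of $P_0$ alone. By causality they determine the map $h\mapsto m_k$, whose derivative at zero is $P_0$.

They therefore define a continuous injection from the cone of positive definite matrices into $\mathbb R^{2s_k}$. This cone is open in a space of dimension $d(d+1)/2$, so invariance of domain gives $2s_k\ge d(d+1)/2$. Summing over $k$ proves the third statement. ∎
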